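# How Many Automatic Proxies? Forecasting with Supervised Factors of Unequal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of the Three-Pass Regression Filter (3PRF) prescribes one automatic proxy for each target-relevant factor. We show that this count can fail when factors differ in strength, and we find the correct one. For Gaussian factors of arbitrary strengths above the noise level and every fixed number of proxies, we obtain matching upper and lower bounds on the prediction error, down to the rate of Principal Component Regression (PCR). Each proxy amplifies the sampling correlation between the target and the stronger factors that remain unfitted, so differences in strength accumulate. When $T=O(N)$, the proxy counts that are consistent in sample form an explicit, nonempty interval. This interval can exclude the number of relevant factors, and it can exclude the total number of factors. A simple stopping rule selects a rate-optimal count with probability approaching one. When $N=O(T)$, the stopped filter attains the PCR rate however strong the irrelevant factors are. When $N$ is of larger order than $T$, one irrelevant factor can make 3PRF polynomially slower than PCR for every fixed number of proxies, and we determine the worst case exactly.

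**Keywords:** Automatic proxies, partial least squares, three-pass regression filter, weak factors, early stopping.

**JEL Classification:** C38, C53, C55

## 1 Introduction

Supervised factor methods aim to forecast without estimating the factors that are irrelevant to the target. Suppose that we observe $T$ periods of $N$ predictors and a target,

$$x_t=\phi_0+\Phi F_t+\varepsilon_t, \tag{1.1}$$

$$y_{t+h}=\beta_0+\beta'F_t+u_{t+h},\qquad u_{t+h}=\gamma'\varepsilon_t+\eta_{t+h}. \tag{1.2}$$

Only $K_f$ of the $K$ factors enter (1.2). The 3PRF of Kelly & Pruitt [2015] extracts them using $K_f$ proxies. These are commonly *automatic*: the first is the target, and each later one is the residual of the preceding forecast.

Padha & Lee [2025] extend the theory to weak factors. Let the squared norms of the relevant and irrelevant loadings have orders $N^{\psi_f}$ and $N^{\psi_g}$. For $K_f$ proxies that do not load on the irrelevant factors, they obtain the rate

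$$\max\left(T^{-1/2},\ N^{-\psi_f/2},\ N^{\psi_g/2-\psi_f},\ N^{\psi_g-\psi_f}T^{-1/2}\right). \tag{1.3}$$

They conclude that strong irrelevant factors slow the filter and can make it inconsistent. For the validity of automatic proxies they refer to Theorem 7 of Kelly & Pruitt [2015], which concerns strong factors, and they leave the choice of the number of proxies aside.

This raises a question: when strengths differ, how many automatic proxies does the filter need? Our answer has four parts.

First, $K_f$ proxies can be too few even when (1.3) tends to zero. If the eigenvalues are distinct and $\psi_g>\psi_f$, the irrelevant factors contribute an error of order

$$\min\left(1,\ N^{K_f(\psi_g-\psi_f)}T^{-1/2}\right).$$

The gap in strength is multiplied by $K_f$. Theorem 1 gives the corresponding formula for any number of proxies, any list of strengths, and possibly repeated eigenvalues.

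Second, the consistent counts form an interval. With distinct eigenvalues and $T\asymp N^\tau$, its lower end is

$$K_f+\#\Big\{\text{irrelevant }g:\ \sum_{\text{relevant }f}(\psi_g-\psi_f)_+\ge \tau/2\Big\}. \tag{1.4}$$

Third, a rate-optimal count can be found from the data, without knowing the number or the strengths of the factors.

Fourth, we determine what irrelevant factors cost at the optimal count. They cost nothing in rate when $N=O(T)$. Otherwise they can impose a polynomial loss, whose worst case we compute.

The closest work on the number of components is Ahn & Bae [2022]. They study partial least squares (PLS), which is automatic-proxy 3PRF up to centering and scaling. For pervasive factors, they show that the optimal count is governed by the number of distinct relevant eigenvalues, as in the population theory of Helland [1990], and that further components overfit. We show that this count also fails under unequal strengths. Cook & Forzani [2019] and Finocchio & Krivobokova [2023] give upper bounds for PLS at the population number of components, under conditions on the population Krylov space. Giglio *et al.* [2023] show that PLS can fail when a factor is no stronger than the noise. All our factors dominate the noise, so the failures found here have a different cause.

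Our starting point is the polynomial representation of PLS; see Helland [1988], Hanke [1995], and the exact finite-sample formulas of Blazère *et al.* [2014]. A related sensitivity of conjugate gradients to tight clusters of eigenvalues is known in numerical analysis (Greenbaum [1989]). Our stopping rule is a version of the classical discrepancy principle, which Blanchard & Krämer [2016] and Babii *et al.* [2024] analyze over smoothness classes. The new results are the two-sided rates, the resulting counts, and the optimality of the rule in each individual factor configuration.

Section 2 defines the estimator and Section 3 states the assumptions. Section 4 presents the theorems, Section 5 works through examples, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Definitions and notations

Let $J_n=\mathbb I_n-\iota_n\iota_n'/n$. Time series are stacked in rows, and bars denote time averages. We write $\tilde U=J_TU/\sqrt T$ for an array $U$ with $T$ rows, except that

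$$\tilde X=J_TXJ_N/\sqrt T,\qquad A=\tilde X\tilde X'.$$

The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For nonnegative variables, $U\lesssim_pV$ means $U\le O_p(1)V$, and $U\asymp_pV$ means that this holds in both directions. Positive constants $c,C$ do not depend on $N$ or $T$. We set $x_+=\max(x,0)$ and $N^{-\infty}=0$.

Throughout, $T\asymp N^\tau$ for a fixed $\tau>0$, and

$$\sigma=1-\tau,\qquad \nu=N/T,\qquad \mu=1+\nu,\qquad \omega=\sqrt{\nu/\mu}.$$

Thus $\nu\asymp N^\sigma$ and $\omega\asymp\min(1,\sqrt{N/T})$.

## 2 The Estimator

Given a matrix of proxies $Z$, put $W_Z=J_NX'J_TZ$. The 3PRF forecast at $x$ has the closed form

$$\hat y(x)=\bar y+(x-\bar x)'\hat\alpha,\qquad \hat\alpha=W_Z(W_Z'X'J_TXW_Z)^{-1}W_Z'X'J_Ty. \tag{2.1}$$

**Algorithm 1: Automatic proxies with a stopping rule**

1. Set $r_0=y$.
2. For $L\ge1$, compute (2.1) with $Z=(r_0,\dots,r_{L-1})$. Call the forecast $\hat y_L$ and its residual vector $r_L$.
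3. Put $g_L=T^{-2}\|J_NX'J_Tr_L\|^2$, and select $\hat L=\min\{L\ge0:\ g_L\le (N/T)\log T\}$.

The rule stops when the covariances between the next proxy and the predictors are as small as sampling noise. If $g_n=0$, no further direction exists, and we set $\hat y_L=\hat y_n$ for $L>n$.

We measure the in-sample and out-of-sample errors by

$$\mathcal E_L^2=\frac1T\sum_{t=1}^T\big(\hat y_L(x_t)-\beta_0-\beta'F_t\big)^2,\qquad 
\mathcal R_L^2=\mathbb E\big[(\hat y_L(x^*)-\beta_0-\beta'F^*)^2\mid X,y\big],$$

where $(x^*,F^*)$ is an independent copy of $(x_t,F_t)$.

The following informal description motivates the results. Fitting a factor with eigenvalue $\lambda$ multiplies the residual along a factor with eigenvalue $\lambda'$ by roughly $1-\lambda'/\lambda$. This multiplier is large when $\lambda'\gg\lambda$. An irrelevant factor starts with a sample coefficient of order $T^{-1/2}$, but that coefficient is multiplied once for every weaker factor fitted. It may eventually require a proxy of its own.

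## 3 Setup

**Assumption 1.** *(Loadings). The factors form a fixed number of groups, of fixed sizes $m_k$, with $\sum_km_k=K$. The loadings are nonrandom, and*

$$\Phi'J_N\Phi=\Lambda=\operatorname{diag}(\lambda_k\mathbb I_{m_k}),\qquad \lambda_k\asymp N^{\psi_k},\qquad \sigma_+<\psi_k\le1.$$

*For $k\ne l$, $|\lambda_k/\lambda_l-1|\ge c$.*

Factors in one group share an eigenvalue. Different groups may share a strength. The condition $\psi_k>\sigma_+$ says that $\lambda_k$ dominates the noise level $\mu$.

**Assumption 2.** *(Relevance). The block $\beta_k$ of $\beta$ satisfies $\|\beta_k\|\asymp N^{-b_k}$, where $b_k\in[0,\infty]$. At least one $b_k$ is zero.*

We call group $k$ *relevant* if $b_k<\tau/2$, and write $\psi_*$ for the smallest relevant strength. In the *standard case*, each $b_k$ is $0$ or $\infty$.

Put $V=J_N\Phi\Lambda^{-1/2}$, $e_t=V'\varepsilon_t$ and $\xi_t=(\mathbb I_N-VV')\varepsilon_t$.

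**Assumption 3.** *(Dependence).*

1. *The coordinates of $F$, the coordinates of $e$, the process $\eta$ and the vector process $\xi$ are mutually independent, centered and stationary. Their spectral densities are bounded in norm by $C$.*
2. *The processes $F,e,\eta$ are Gaussian. The coordinates of $F$ have unit variance. Their spectral densities, and that of $\eta$, are at least $c$. Within a group, the coordinates of $F$ have a common law, and so do those of $e$.*
3. *$\operatorname{Var}(J_N\xi_t)\succeq c(J_N-VV')$, $\ \|\xi\|=O_p(\sqrt N+\sqrt T)$, and $\|J_T\xi J_N\|_F^2\gtrsim_pNT$.*

The process $\xi$ may be non-Gaussian and dependent across both series and time. We allow $e=0$.

**Assumption 4.** *(Idiosyncratic predictability). $V'\gamma=0$ and $\|\gamma\|=O(\omega)$.*

This permits $\gamma=0$ for every $\tau$, and $\|\gamma\|\asymp1$ when $T=O(N)$.

**Remark 1.** *Lower bounds require sampling errors to be nondegenerate, so our distributional assumptions are more specific than those of Padha & Lee [2025]. For serially independent Gaussian data, the orthogonality and independence requirements are a normalization. One takes $F_t$ to be the standardized leading population principal components of $J_Nx_t$, which is all that the filter uses. Correlated loadings may then produce small nonzero coefficients, which is why we allow general $b_k$.*

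## 4 Theoretical Results

Assumptions 1–4 hold throughout, and $L\ge1$ is fixed. Our benchmark rate is

$$\delta=T^{-1/2}+N^{-\psi_*/2}+N^{1-\psi_*}/T.$$

It does not involve the irrelevant factors.

For the $i$-th factor of group $k$, write $j=(k,i)$ and $\psi_j=\psi_k$. Given a set $S$ of factors, define

$$d_j=\min(b_k,\tau/2)+(i-1)\tau/2,\qquad \kappa_j(S)=\sum_{j'\in S}(\psi_j-\psi_{j'})_+-d_j.$$

Here $N^{-d_j}$ is the initial size of the component associated with $j$, and the sum records its amplification by $S$. For $\theta\in\{0,\frac12,1\}$, let

$$\rho_\theta(n)=\max_{|S|=n+1}\ \min_{j\in S}\ \{\theta\psi_j+\kappa_j(S)\}\qquad(0\le n<K), \tag{4.1}$$

and let $\rho_\theta(n)=-\infty$ for $n\ge K$. Finally, put

$$\Delta_L=\delta+N^{\rho_0(L)}+\min\big\{\omega,\ \nu N^{-\rho_1(L-1)}\big\}. \tag{4.2}$$

**Theorem 1.** *(a) For every $L$, $\ \mathcal E_L+\delta\asymp_p\Delta_L$.*

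*(b) If $\sqrt{\mu\nu}\,N^{-\rho_1(L-1)}\to0$, then also $\mathcal R_L+\delta\asymp_p\Delta_L$.*

*(c) For every $L$, $\ \sqrt\mu\,\mathcal R_L+\delta\gtrsim_p\Delta_L$.*

Thus $\Delta_L$ always bounds the in-sample error, and it is the exact order whenever $\Delta_L/\delta\to\infty$. The second term of (4.2) comes from factors that remain unfitted. The third comes from idiosyncratic noise that has entered the proxies.

The exponents can be evaluated by one pass through the factors.

**Algorithm 2: The cascade at level $s$**

1. Start with $S=\varnothing$, and visit the factors in increasing order of strength.
2. Add $j$ to $S$ if $\theta\psi_j+\kappa_j(S)\ge s$.
3. Call the final set $\mathcal C_\theta(s)$. With a strict inequality in step 2, call it $\mathcal C_\theta^+(s)$.

The order among equally strong factors is immaterial, since $\kappa_j(S)$ depends only on the members of $S$ that are strictly weaker than $j$. Define

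$$L_0=|\mathcal C_0(0)|,\qquad L_{1/2}=|\mathcal C^+_{1/2}(\sigma/2)|,\qquad L_1=|\mathcal C_1^+(\sigma)|.$$

**Theorem 2.** *We have $1\le L_0\le L_{1/2}\le L_1\le K$.*

*(a) If $\tau\le1$, then $\mathcal E_L\to_p0$ if and only if $L_0\le L\le L_1$. If $\tau>1$, then $\mathcal E_L\to_p0$ if and only if $L\ge L_0$. In all other cases $\mathcal E_L\gtrsim_p1$.*

*(b) If $N\asymp T$, then $\mathcal R_L\to_p0$ for $L_0\le L\le L_1$, and $\mathcal R_L\gtrsim_p1$ otherwise.*

**Corollary 2.1.** *Consider the standard case with all $m_k=1$. Let $f$ index the $K_f$ relevant factors and $g$ the irrelevant ones, and put $D(\psi)=\sum_f(\psi-\psi_f)_+$. Then $L_0$ is given by (1.4), and*

$$L_\theta=K_f+\#\{g:\ D(\psi_g)+\theta(\psi_g-\sigma)>\tau/2\},\qquad\theta\in\{\tfrac12,1\}.$$

*If there is at least one irrelevant factor, then*

$$\Delta_{K_f}\asymp\delta+\min\big\{1,\ N^{\max_gD(\psi_g)}T^{-1/2}\big\}.$$

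The middle count is both optimal and estimable.

**Theorem 3.** *(a) For every $L$, $\ \Delta_{L_{1/2}}=O(\Delta_L)$.*

*(b) $\mathbb P(\hat L=L_{1/2})\to1$, and $\mathcal E_{\hat L}+\delta\asymp_p\mathcal R_{\hat L}+\delta\asymp_p\Delta_{L_{1/2}}$.*

**Remark 2.** *The factor $\log T$ in Algorithm 1 may be replaced by any divergent sequence of order $N^{o(1)}$. It may also be multiplied by any scale estimate that is $\asymp_p1$. Theorem 3 requires no separation from the boundaries at which the counts change.*

### 4.1 Discussion and comparison with PCR

**Theorem 4.** *(a) PCR on the $K$ leading principal components of $\tilde X$ has in-sample and out-of-sample errors $O_p(\delta)$.*

*(b) In the standard case with $r$ relevant groups,*

$$\Delta_{L_{1/2}}=O\Big(\delta+T^{-1/2}N^{\frac{r}{2r+1}(1-\psi_*)}\Big). \tag{4.3}$$

*In particular, $\Delta_{L_{1/2}}\asymp\delta$ when $N=O(T)$.*

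*(c) The bound (4.3) is sharp. Take $r$ relevant groups of size one and strength $\psi_*<1$, and one irrelevant factor of strength $\psi_*+(1-\psi_*)/(2r+1)$. Then $\Delta_L$ is at least of the order in (4.3) for every $L$.*

Part (a) is included as a benchmark; for related PCR bounds, see Bing *et al.* [2021] and Bai & Ng [2023]. It shows that weak irrelevant factors do not slow PCR under our assumptions.

When $N=O(T)$, we have $\delta\asymp N^{-\psi_*/2}$. In the standard case with $\operatorname{Var}(\varepsilon_t)\succeq c\mathbb I_N$, no forecast of the form (2.1) can improve on this out of sample. Indeed, with $\vartheta=\Phi'\hat\alpha$, its squared error is at least $\|\vartheta-\beta\|^2+c\|\Lambda^{-1/2}\vartheta\|^2\gtrsim N^{-\psi_*}$. Strong irrelevant factors therefore raise the number of proxies but leave the attainable rate unchanged.

Wide panels behave differently. If $\tau<1$ and $\max(\tau,1-\tau/2)\le\psi_*<1$, the second term in (4.3) exceeds $\delta$ by a power of $N$. In the model of part (c), $r$ proxies leave an amplified irrelevant factor in the forecast, while the proxy that would remove it is already contaminated by noise.

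## 5 Examples

Table 1 evaluates (4.2) in five standard-case models. Its entries are computed from the theorems and are not simulation results.

**Table 1: Exponent of $N$ in $\Delta_L$**

| Model | $\tau$ | Relevant strengths | Irrelevant strengths | $L=1$ | $L=2$ | $L=3$ | $L\ge4$ | $\delta$ | $(L_0,L_{1/2},L_1)$ |
|---|---|---|---|---|---|---|---|---|---|
| I | 1 | 0.7, 0.7 | 1 | 0 | 0 | −0.35 | 0 | −0.35 | (3, 3, 3) |
| II | 1 | 0.3 | 0.7 | −0.1 | −0.15 | 0 | 0 | −0.15 | (1, 2, 2) |
| III | 1 | 1 | 0.7, 0.4 | −0.5 | −0.2 | 0 | 0 | −0.5 | (1, 1, 2) |
| IV | 1 | 0.4, [1, 1] | none | 0 | 0 | −0.2 | 0 | −0.2 | (3, 3, 3) |
| V | 0.8 | 0.7 | 0.8 | −0.3 | −0.3 | 0 | 0 | −0.35 | (1, 1, 2) |

*Notes: Zero means inconsistency. Brackets denote a group with a repeated eigenvalue. All other eigenvalues are distinct.*

In Model I, (1.3) equals $N^{-0.2}$, yet $K_f=2$ automatic proxies are inconsistent. The validity of automatic proxies therefore does not carry over to weak factors. Exactly three proxies work.

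In Model II, (1.3) diverges because $\psi_f<\psi_g/2$, yet one proxy is consistent. In Model III, using one proxy for every factor is inconsistent.

Model IV has no irrelevant factors and only two distinct eigenvalues, but it needs three proxies. Sampling error splits the repeated eigenvalue, and fitting the weak factor amplifies the split.

In Model V, every fixed count is polynomially slower than PCR. This also holds out of sample, by Theorem 1(b) for $L\le2$ and Theorem 1(c) for $L\ge3$.

## 6 Conclusion

The number of automatic proxies that 3PRF needs depends on accumulated differences in factor strength. One recursion, run with $\theta=0,\frac12,1$, gives the smallest consistent count, a rate-optimal count and, when $T=O(N)$, the largest count that is consistent in sample. A stopping rule recovers the optimal count from the data.

We have not resolved errors below $\delta$. Outside the condition of Theorem 1(b), we give only a lower bound on the out-of-sample error. The LASSO stage of Padha & Lee [2025] is not analyzed here.

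## References

Ahn, S. C., & Bae, J. 2022. *Forecasting with partial least squares when a large number of predictors are available*. Working paper.

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**, 170–176.

Babii, A., Carrasco, M., & Tsafack, I. 2024. *Functional partial least-squares: Adaptive estimation and inference*. arXiv:2402.11134.

Bai, J., & Ng, S. 2023. Approximate factor models with weaker loadings. *Journal of Econometrics*, **235**, 1893–1916.

Bing, X., Bunea, F., Strimas-Mackey, S., & Wegkamp, M. 2021. Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond. *Journal of Machine Learning Research*, **22**. arXiv:2007.10050.

Blanchard, G., & Krämer, N. 2016. Convergence rates of kernel conjugate gradient for random design regression. *Analysis and Applications*, **14**, 763–794.

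Blazère, M., Gamboa, F., & Loubes, J.-M. 2014. *A unified framework for the study of the PLS estimator's properties*. arXiv:1411.0229.

Cook, R. D., & Forzani, L. 2019. Partial least squares prediction in high-dimensional regression. *The Annals of Statistics*, **47**, 884–908.

Finocchio, G., & Krivobokova, T. 2023. *An extended latent factor framework for ill-posed linear regression*. arXiv:2307.08377.

Giglio, S., Xiu, D., & Zhang, D. 2023. *Prediction when factors are weak*. Becker Friedman Institute working paper.

Greenbaum, A. 1989. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications*, **113**, 7–63.

Hanke, M. 1995. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Helland, I. S. 1988. On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation*, **17**, 581–607.

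Helland, I. S. 1990. Partial least squares regression and statistical models. *Scandinavian Journal of Statistics*, **17**, 97–114.

Kelly, B., & Pruitt, S. 2015. The three-pass regression filter: A new approach to forecasting using many predictors. *Journal of Econometrics*, **186**, 294–316.

Padha, D., & Lee, T.-H. 2025. *Forecasting using supervised factors and idiosyncratic elements*. Working paper, University of California, Riverside.

## Appendix A

Section A1 contains the supporting lemmas. Section A2 proves Theorem 1, and Section A3 proves the remaining results. We freely restrict to events whose probability tends to one. Put $\lambda_*=N^{\psi_*}$. We repeatedly use

$$\mu/\lambda_*=O(\delta),\qquad \mu/\min_k\lambda_k\to0,\qquad \nu=\mu\omega^2.$$

### A1 Supplementary Lemmas

Write $f_L=\tilde y-\tilde r_L$ for the centered and scaled vector of fitted values. The first lemma is the standard Krylov representation.

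**Lemma 1.** *The vector $f_L$ is the orthogonal projection of $\tilde y$ on*

$$\mathcal K_L=\{Ap(A)\tilde y:\ \deg p<L\}.$$

*In particular, $\tilde r_L=Q_L(A)\tilde y$ with $\deg Q_L\le L$ and $Q_L(0)=1$. The vectors $A^{1/2}\tilde r_L$ are mutually orthogonal, with squared norms $g_L$.*

*Proof:* By (2.1), $f_L$ is the projection of $\tilde y$ on the span of $A\tilde r_0,\dots,A\tilde r_{L-1}$. The normal equations give the orthogonality, and induction gives the polynomial form. If $g_0,\dots,g_{L-1}>0$, orthogonality makes $Q_0,\dots,Q_{L-1}$ linearly independent, so this span is $\mathcal K_L$. If $g_n=0$, then $f_n$ is already the projection on the range of $A$, and hence on every later $\mathcal K_L$. ∎

Let $P_s$ project on the $K$ leading eigenvectors of $A$. Let $P_0$ project on the remaining eigenvectors with positive eigenvalues, the largest of which is $\ell_0$. Put $y_s=P_s\tilde y$ and $y_0=P_0\tilde y$.

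**Lemma 2.** *The $K$ leading eigenvalues $\ell_j$ and unit eigenvectors $z_j$ can be labelled by the factors so that, with $a_j=z_j'\tilde y$:*

1. *$\ell_j/\lambda_k\to_p1$ for $j$ in group $k$, and $\ell_0=O_p(\mu)$.*
2. *$|\ell_j-\ell_{j'}|\asymp_p\lambda_kT^{-1/2}$ for distinct $j,j'$ in group $k$.*
3. *$|a_j|\asymp_p\|\beta_k\|+T^{-1/2}$ and $z_j'\tilde u=O_p(T^{-1/2})$ for $j$ in group $k$.*
4. *$\|y_s-\tilde F\beta\|=O_p(\delta)$.*
5. *$\|y_0\|=O_p(\omega)$ and $y_0'Ay_0\asymp_p\nu$.*

*Proof:* We use the following small-ball bound. If a vector $v$ and a matrix $M$ are jointly independent of $\eta$, then

$$\|v+M\eta\|\gtrsim_p\|M\|_F. \tag{A.1}$$

Indeed, shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson [1955]), so we may take $v=0$. Conditionally on $M$, $\|M\eta\|^2$ is a weighted sum of independent $\chi_1^2$ variables with total weight at least $c\|M\|_F^2$. For weights summing to one, the probability that such a sum is at most $x$ is bounded by $\exp(tx)(1+2t)^{-1/2}$ for every $t>0$. Taking $t=1/(2x)$ gives the bound $2\sqrt x$, which proves (A.1).

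*Item 1.* Put $H=F+e\Lambda^{-1/2}$. Since $\xi V=0$ and $J_NV=V$,

$$\tilde X=\tilde H\Lambda^{1/2}V'+\tilde\xi J_N,\qquad A=\tilde H\Lambda\tilde H'+B,\qquad B=\tilde\xi J_N\tilde\xi'. \tag{A.2}$$

Assumption 3 gives $\tilde H'\tilde H=\mathbb I+o_p(1)$, $\|B\|=O_p(\mu)$ and $\operatorname{tr}B\gtrsim_pN$. The matrix $\Lambda^{1/2}\tilde H'\tilde H\Lambda^{1/2}$ lies between $(1-o_p(1))\Lambda$ and $(1+o_p(1))\Lambda$. Weyl's inequality now gives Item 1.

*Item 2.* Fix a group $k$, and write $m=m_k$ and $\lambda=\lambda_k$. Its columns of $H$ are $H_k=\Gamma^{1/2}G$, where $G$ is a $T\times m$ standard Gaussian matrix and $c\mathbb I\preceq\Gamma\preceq C\mathbb I$. Let $\mathcal G$ be generated by all the processes in Assumption 3.1 except this group's coordinates of $F$ and $e$. Define the $\mathcal G$-measurable matrices

$$A_{-k}=A-\lambda\tilde H_k\tilde H_k',\qquad R(x)=\big(\mathbb I-A_{-k}/(\lambda x)\big)^{-1}.$$

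The argument for Item 1 shows that $A_{-k}/\lambda$ has no eigenvalue within $2c_0$ of one, for some $c_0>0$. All but at most $K$ of its eigenvalues are bounded by $\|B\|/\lambda$. Hence, uniformly on $I=[1-c_0,1+c_0]$, both $R$ and its derivative $\dot R$ have bounded norm, and

$$\|R-\mathbb I\|_F+\|\dot R\|_F=O_p(1+\sqrt T\mu/\lambda)=o_p(\sqrt T).$$

For a $\mathcal G$-measurable symmetric matrix $M$, put $s_M=\operatorname{tr}(J_TMJ_T\Gamma)/T$, so that $|s_M|\le C\|M\|_F/\sqrt T$. For such $M$ and a $\mathcal G$-measurable vector $v$, Gaussian moment formulas give

$$\mathbb E_{\mathcal G}\|\tilde H_k'M\tilde H_k-s_M\mathbb I\|_F^2\le \frac{C\|M\|_F^2}{T^2},\quad
\mathbb E_{\mathcal G}\|M\tilde H_k\|_F^2\le \frac{C\|M\|_F^2}{T},\quad
\mathbb E_{\mathcal G}\|\tilde H_k'v\|^2\le \frac{C\|v\|^2}{T}.$$

Apply the first two bounds to $R(1)-\mathbb I$ and $\dot R(x)$, and use $\sup_I\|\varphi\|\le\|\varphi(1)\|+\int_I\|\dot\varphi\|$. With $W=\tilde H_k'\tilde H_k$, we obtain, uniformly on $I$,

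$$\tilde H_k'R(x)\tilde H_k=W+s(x)\mathbb I+o_p(T^{-1/2}),\qquad \|(R(x)-\mathbb I)\tilde H_k\|=o_p(1), \tag{A.3}$$

where the scalar function $s$ satisfies $\sup_I(|s|+|\dot s|)=o_p(1)$.

Next let $v$ be $\mathcal G$-measurable with $\|v\|=O_p(1)$. The third bound gives $\int_I\|\tilde H_k'\dot Rv\|^2=O_p(1/T)$. By the Cauchy–Schwarz inequality, for any random $\hat x\to_p1$,

$$\tilde H_k'R(\hat x)v=\tilde H_k'R(1)v+o_p(T^{-1/2})=O_p(T^{-1/2}). \tag{A.4}$$

Diagonalizing $\Gamma^{1/2}J_T\Gamma^{1/2}$ expresses $TW$ as a weighted sum of $T-1$ outer products of independent standard Gaussian vectors, with weights in $[c,C]$. Thus $\mathbb EW$ is scalar. By Lyapunov's theorem, $W-\mathbb EW$, divided by a scalar of order $T^{-1/2}$, converges in law to a Gaussian orthogonal ensemble matrix. This limit has simple spectrum almost surely. The eigenvalue gaps of $W$ are therefore $\asymp_pT^{-1/2}$. Let $v_1,\dots,v_m$ be its unit eigenvectors.

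By (A.3) and continuity, for each $i\le m$ there is an $x_i\in I$ equal to the $i$-th eigenvalue of $\tilde H_k'R(x_i)\tilde H_k$. It satisfies

$$x_i-s(x_i)=\operatorname{eig}_i(W)+o_p(T^{-1/2}).$$

Hence $x_i\to_p1$, and $|x_i-x_{i'}|\asymp_pT^{-1/2}$ for $i\ne i'$. The remainder in (A.3) is negligible relative to the gaps of $W$, so the associated unit eigenvector can be taken as $\hat v_i=v_i+o_p(1)$.

Substitution shows that $R(x_i)\tilde H_k\hat v_i$ is an eigenvector of $A$ with eigenvalue $\lambda x_i$. Its norm is $1+o_p(1)$ by (A.3). These $m$ distinct eigenvalues exhaust the group, which proves Item 2.

*Item 3.* The bound on $z_j'\tilde u$ follows from this eigenvector formula and (A.4). Write $\tilde y=\tilde F_k\beta_k+y_{-k}$, where $y_{-k}$ is $\mathcal G$-measurable, and put $q=\Gamma^{1/2}J_TR(1)y_{-k}$. For $j=(k,i)$, (A.3) and (A.4) give

$$a_j=v_i'\big(\beta_k+T^{-1/2}G'q\big)+o_p\big(\|\beta_k\|+T^{-1/2}\big). \tag{A.5}$$

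We have $\|q\|\asymp_p1$. The lower bound follows from (A.1), because $\|J_TR(1)J_T\|_F=\sqrt T(1+o_p(1))$.

It remains to rule out cancellation in (A.5). Replace $G$ by $G^\circ=(\mathbb I-qq'/\|q\|^2)G$ in the definition of $W$. This changes $W$ by $O_p(1/T)$, so the new eigenvectors satisfy $v_i^\circ=v_i+o_p(1)$, and (A.5) holds with $v_i^\circ$.

Given $\mathcal G$, the vector $G'q$ is independent of $G^\circ$. Given $\mathcal G$ and $G^\circ$, the leading term is therefore normal, with mean $v_i^{\circ\prime}\beta_k$ and variance $\|q\|^2/T$. The law of $W$ is orthogonally invariant, so $|v_i'\beta_k|\asymp_p\|\beta_k\|$, and the same holds for $v_i^\circ$. The absolute value of a normal variable has the order, in probability, of its absolute mean plus its standard deviation. Item 3 follows.

*Item 4.* Let $P_B$ project on the range of $B$. It has rank at most $\min(N,T)$ and is independent of $H,F,\eta$. Thus $P_B\tilde H$, $P_B\tilde F$ and $P_B\tilde\eta$ have norms $O_p(\omega)$. From (A.2),

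$$(\tilde H'\tilde H)\Lambda\tilde H'P_0=\tilde H'AP_0-\tilde H'BP_0.$$

The first term on the right has norm at most $\ell_0\|\tilde H'P_0\|=o_p(1)\|\Lambda\tilde H'P_0\|$. The second is $O_p(\mu\omega)$. Hence

$$\|\Lambda\tilde H'P_0\|=O_p(\mu\omega). \tag{A.6}$$

The columns of $\tilde H$ lie in the range of $A$, so

$$y_s-\tilde F\beta=P_s\tilde u-P_0\tilde H\beta+(\mathbb I-P_s)\tilde e\Lambda^{-1/2}\beta.$$

Irrelevant groups have $\|\beta_k\|=O(T^{-1/2})$. By Item 3 and (A.6), the norm is $O_p(T^{-1/2}+\mu/\lambda_*+\lambda_*^{-1/2})=O_p(\delta)$.

*Item 5.* For $\tau\le1$, we have $\|y_0\|\le\|\tilde y\|=O_p(\omega)$. Let $\tau>1$. The range of $(\mathbb I-P_B)P_0$ lies in the column space of $(\mathbb I-P_B)\tilde H$, whose Gram matrix is $\mathbb I+o_p(1)$. Therefore

$$\|(\mathbb I-P_B)P_0\|\lesssim_p\|\tilde H'P_0\|+\|P_B\tilde H\|=O_p(\omega).$$

Assumption 4 gives $\varepsilon\gamma=\xi\gamma$ and $\|\tilde\xi\gamma\|=O_p(\omega)$, so $\|P_B\tilde y\|=O_p(\omega)$. Splitting $\tilde y$ along $P_B$ and $\mathbb I-P_B$ gives $\|y_0\|=O_p(\omega)$.

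In both cases $y_0'Ay_0=O_p(\mu\omega^2)=O_p(\nu)$. For the lower bound, $A$ is independent of $\eta$ and $A\succeq B$. Hence (A.1) yields

$$y_0'Ay_0\gtrsim_p\operatorname{tr}(AP_0)/T\ge(\operatorname{tr}B-K\|B\|)/T\gtrsim_p\nu.\qquad∎$$

Call a set of factors *initial* if, in each group, it consists of the first few factors, possibly none.

**Lemma 3.** *(a) If $\theta\psi_j+\kappa_j(S)\ge s$ for all $j\in S$, then $S\subseteq\mathcal C_\theta(s)$. With strict inequalities, $S\subseteq\mathcal C_\theta^+(s)$.*

*(b) $\rho_\theta(n)\ge s$ if and only if $|\mathcal C_\theta(s)|>n$. Likewise, $\rho_\theta(n)>s$ if and only if $|\mathcal C^+_\theta(s)|>n$.*

*(c) The cascades are initial, and the maximum in (4.1) is attained at an initial set.*

*Proof:* The quantity $\kappa_j(S)$ increases with $S$ and depends only on members strictly weaker than $j$. Induction on strength proves (a), which gives the forward implications in (b). For the converses, take the $n+1$ weakest members of the cascade. Part (c) holds because $d_{(k,i)}$ increases with $i$. ∎

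Define

$$\Pi_S(x)=\prod_{j\in S}(1-x/\ell_j),\qquad M_\theta(n)=\min_{\deg Q\le n,\ Q(0)=1}\|A^\theta Q(A)y_s\|^2.$$

**Lemma 4.** *(a) If $S=\mathcal C_\theta^+(s)$, then $\|A^\theta\Pi_S(A)y_s\|=O_p(N^s)$.*

*(b) For $n<K$, uniformly over all polynomials $p$ of degree at most $n$,*

$$\sup_{[0,\ell_0]}|p|\lesssim_pN^{-\rho_\theta(n)}\|A^\theta p(A)y_s\|.$$

*(c) $M_\theta(n)\asymp_pN^{2\rho_\theta(n)}$ for $n<K$, and $M_\theta(n)=0$ for $n\ge K$.*

*Proof:* Suppose that $S$ has $n_k$ members in group $k$, and that $j\notin S$ belongs to that group. By Items 1–3 of Lemma 2,

$$\ell_j^\theta|a_j\Pi_S(\ell_j)|\asymp_pN^{\theta\psi_k+\kappa_{(k,n_k+1)}(S)}. \tag{A.7}$$

Indeed, each member of the same group contributes a factor of order $T^{-1/2}$. Each member of another group $l$ contributes a factor of order $N^{(\psi_k-\psi_l)_+}$.

For (a), the factor $(k,n_k+1)$ was rejected by the cascade, so the exponent in (A.7) is at most $s$. For $j\in S$, $\Pi_S(\ell_j)=0$.

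For (b), take an initial maximizer $S$ in (4.1). Lagrange interpolation gives

$$p(x)=\sum_{j\in S}p(\ell_j)\frac{\Pi_{S\setminus j}(x)}{\Pi_{S\setminus j}(\ell_j)}.$$

On $[0,\ell_0]$ we have $|\Pi_{S\setminus j}|\le1$. Applying (A.7) to $S\setminus j$ gives $\ell_j^\theta|a_j\Pi_{S\setminus j}(\ell_j)|\gtrsim_pN^{\rho_\theta(n)}$. Finally, $\ell_j^\theta|a_jp(\ell_j)|\le\|A^\theta p(A)y_s\|$.

For (c), the lower bound is (b) at $x=0$. The upper bound is (a) with $s=\rho_\theta(n)$, since then $|S|\le n$ by Lemma 3(b). For $n\ge K$, place a root at every $\ell_j$. ∎

The last lemma compares the two errors $\mathcal E,\mathcal R$ of a general forecast $\bar y+(x-\bar x)'\alpha$.

**Lemma 5.** *Let $\alpha=\tilde X'w$, with $w$ in the range of $A$, and put $f=Aw$.*

*(a) $\mathcal E=\|f-y_s\|+O_p(\delta)$, and $\mathcal E\lesssim_p\sqrt\mu\,\mathcal R+\delta$.*

*(b) Let $\delta\le\Delta=O(1)$. If $\|f-y_s\|=O_p(\Delta)$ and $\mu\|P_0w\|=O_p(\delta)+o_p(\Delta)$, then $\mathcal R=\mathcal E+O_p(\delta)+o_p(\Delta)$.*

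*Proof:* Put $\vartheta=\Phi'\alpha=\Lambda^{1/2}V'\alpha$. Direct calculation gives

$$\mathcal E^2=\bar u^2+\|f-\tilde F\beta\|^2,\qquad f=\tilde F\vartheta+\tilde eV'\alpha+\tilde\xi\alpha,$$

$$\mathcal R^2=\|\vartheta-\beta\|^2+\alpha'\operatorname{Var}(\varepsilon_t)\alpha+\big(\bar u-\bar F'(\vartheta-\beta)-\bar\varepsilon'\alpha\big)^2.$$

Since $\bar u=O_p(T^{-1/2})$, the first claim of (a) follows from Lemma 2, Item 4. For the second, note that $\|\vartheta-\beta\|\le\mathcal R$ and $\|V'\alpha\|=\|\Lambda^{-1/2}\vartheta\|\le\mathcal R+O(\delta)$. Moreover, Assumption 3 gives

$$\|\tilde\xi\alpha\|\lesssim_p\sqrt\mu\,\|(J_N-VV')\alpha\|\lesssim\sqrt\mu\,\mathcal R.$$

For (b), call a quantity *small* if it is $O_p(\delta)+o_p(\Delta)$. We have $z_j'w=z_j'f/\ell_j$ and $z_j'f=a_j+O_p(\Delta)$. The latter is $O_p(1)$ in relevant groups and $O_p(\Delta)$ in irrelevant ones. Hence $\mu\|w\|$ is small. So is $\|\alpha\|$, because

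$$\|\alpha\|^2=w'Aw\le\sum_j(z_j'f)^2/\ell_j+\ell_0\|P_0w\|^2.$$

By (A.2), $\tilde\xi\alpha=Bw$ and $\bar\varepsilon'\alpha=\bar e'V'\alpha+\bar\xi'J_N\tilde\xi'w$. Both are small, since $\|\bar\xi\|+\|\tilde\xi\|=O_p(\sqrt\mu)$. Using $\tilde F'\tilde F\to_p\mathbb I$ and $\bar F\to_p0$, we conclude that $\mathcal E$ and $\mathcal R$ each differ from $\|\vartheta-\beta\|$ by a small quantity. ∎

### A2 Proof of Theorem 1

*Part (a).* Let $P$ project on $\mathcal K_L$. This space lies in the range of $A$, so $f_L=P(y_s+y_0)$. Consequently,

$$\|f_L-y_s\|^2=\|(\mathbb I-P)y_s\|^2+\|Py_0\|^2. \tag{A.8}$$

Consider the first term. Applying $P_s$ to $y_s-Ap(A)\tilde y$ shows that

$$\|(\mathbb I-P)y_s\|^2\ge M_0(L)\gtrsim_pN^{2\rho_0(L)}.$$

For an upper bound, take $s=\max(\rho_0(L),-\tau/2)$ and $S=\mathcal C_0^+(s)$. Lemma 3(b) gives $|S|\le L$. A weakest member $j$ of $S$ has $d_j<\tau/2$, so it is relevant. All members of $S$ therefore have strength at least $\psi_*$.

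Write $1-\Pi_S(x)=xp_S(x)$. On $[0,\ell_0]$ we have $0\le p_S\le\sum_{j\in S}1/\ell_j=O_p(1/\lambda_*)$. By Lemma 4(a),

$$\|y_s-Ap_S(A)\tilde y\|\le\|\Pi_S(A)y_s\|+\|Ap_S(A)y_0\|=O_p\big(N^{\rho_0(L)}+\delta\big). \tag{A.9}$$

Since $Ap_S(A)\tilde y\in\mathcal K_L$, we obtain $\|(\mathbb I-P)y_s\|+\delta\asymp_pN^{\rho_0(L)}+\delta$.

For the second term, use

$$\|Py_0\|=\sup_{\deg p<L}\frac{|y_0'Ap(A)y_0|}{\|Ap(A)\tilde y\|},$$

where polynomials with a zero denominator are omitted. This is at most $\|y_0\|=O_p(\omega)$. The numerator is at most $y_0'Ay_0\sup_{[0,\ell_0]}|p|$, and the denominator is at least $\|Ap(A)y_s\|$. For $L\le K$, Lemma 4(b) therefore also bounds the supremum by $O_p(\nu N^{-\rho_1(L-1)})$.

Conversely, take $p=\Pi_{S'}$. Here $S'=\mathcal C_1^+(\rho_1(L-1))$ if $L\le K$, and $S'$ contains all the factors otherwise. Then $\deg p<L$, and $p=1+o_p(1)$ uniformly on $[0,\ell_0]$. Lemma 2, Item 5, and Lemma 4(a) give

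$$\|Py_0\|\gtrsim_p\frac{\nu}{N^{\rho_1(L-1)}+\mu\omega}\asymp\min\big\{\omega,\ \nu N^{-\rho_1(L-1)}\big\}.$$

Equation (A.8) and Lemma 5(a) now prove part (a).

*Part (b).* The hypothesis forces $L\le K$. Also $\Delta_L=O(1)$, because the weakest member of any set has $\kappa_j\le0$. Write $f_L=Ap(A)\tilde y$ with $\deg p<L$, and put $w=p(A)(y_s+y_0)$. The coefficient vector in (2.1) lies in the range of $\tilde X'$, so it equals $\tilde X'w$.

Part (a) and (A.9) give $\|A(p-p_S)(A)y_s\|=O_p(\Delta_L)$. Applying Lemma 4(b) to $p-p_S$,

$$\mu\|P_0w\|\le\mu\|y_0\|\sup_{[0,\ell_0]}|p|\lesssim_p\frac{\mu\omega}{\lambda_*}+\sqrt{\mu\nu}\,N^{-\rho_1(L-1)}\Delta_L=O(\delta)+o(\Delta_L).$$

Lemma 5(b) completes the argument.

*Part (c).* Combine part (a) with Lemma 5(a). ∎

### A3 Proofs of Theorems 2–4

**Proof of Theorem 2.** The first factor of a group with $b_k=0$ belongs to $\mathcal C_0(0)$. Since $\psi_j>\sigma$ for all $j$, Lemma 3(a) gives

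$$\mathcal C_0(0)\subseteq\mathcal C^+_{1/2}(\sigma/2)\subseteq\mathcal C_1^+(\sigma).$$

By Lemma 3(b), $\rho_0(L)<0$ exactly when $L\ge L_0$, and $\rho_1(L-1)>\sigma$ exactly when $L\le L_1$. Moreover, $\omega\to0$ exactly when $\tau>1$. Part (a) follows from Theorem 1(a).

When $\tau=1$, we have $\mu\asymp\nu\asymp1$. Apply Theorem 1(b) for $L\le L_1$ and Theorem 1(c) for $L>L_1$ to obtain part (b). ∎

**Proof of Corollary 2.1.** Every relevant factor enters all three cascades. Until an irrelevant factor has entered, an irrelevant candidate $g$ has $\kappa_g=D(\psi_g)-\tau/2$. The stated inequalities are monotone in $\psi_g$. Once one candidate satisfies its inequality, all later candidates satisfy it and enter. This proves the counts.

Any set of size $K_f+1$ contains an irrelevant factor, and its weakest irrelevant member has $\kappa\le\max_gD(\psi_g)-\tau/2$. Also $\rho_0\le0$. The set consisting of all relevant factors and a strongest irrelevant one then shows that

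$$\rho_0(K_f)=\min\{0,\ \max_gD(\psi_g)-\tau/2\}.$$

Finally, the set of relevant factors shows that $\rho_1(K_f-1)\ge\psi_*$. The last term of (4.2) is thus $O(\delta)$. ∎

**Proof of Theorem 3.** Write $L^\circ=L_{1/2}$. By Lemmas 3(b) and 4(c), there is a $c>0$ such that

$$M_{1/2}(n)\gtrsim_p\nu N^c\quad(n<L^\circ),\qquad M_{1/2}(n)=O_p(\nu)\quad(n\ge L^\circ). \tag{A.10}$$

*Part (a).* We use orthogonal polynomial identities of the kind familiar from conjugate gradients (Hanke [1995]). Let $\pi_0,\dots,\pi_{K-1}$ be the orthonormal polynomials for the inner product $\sum_j\ell_j^2a_j^2p(\ell_j)q(\ell_j)$. Their roots are positive, so $\pi_n(0)\ne0$.

The first-order conditions show that $\pi_n/\pi_n(0)$ attains $M_{1/2}(n)$, and that

$$y_s'A\pi_n(A)y_s=\pi_n(0)M_{1/2}(n).$$

The vectors $A\pi_n(A)y_s$ form an orthonormal basis of the range of $P_s$. For $1\le L\le K$, expansion in this basis gives $M_0(L)=\sum_{n\ge L}\pi_n(0)^2M_{1/2}(n)^2$. The Cauchy–Schwarz inequality, with its case of equality, gives $1/M_1(L-1)=\sum_{n<L}\pi_n(0)^2$. Therefore

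$$M_0(L)+\frac{\nu^2}{M_1(L-1)}=\sum_{n<L}\pi_n(0)^2\nu^2+\sum_{n=L}^{K-1}\pi_n(0)^2M_{1/2}(n)^2.$$

By (A.10), the choice $L=L^\circ$ selects the smaller of the two alternatives for every $n$, up to a factor $O_p(1)$. Lemma 4(c) then gives the deterministic bound

$$N^{\rho_0(L^\circ)}+\nu N^{-\rho_1(L^\circ-1)}=O\big(N^{\rho_0(L)}+\nu N^{-\rho_1(L-1)}\big).$$

This proves the claim unless the minimum in $\Delta_L$ equals $\omega$, as it does for $L>K$. In that case, use

$$M_0(L^\circ)\le M_{1/2}(L^\circ)/\min_j\ell_j=O_p(\omega^2),$$

which gives $\Delta_{L^\circ}=O(\delta+\omega)=O(\Delta_L)$.

*Part (b).* For $n<L^\circ$, Lemma 1 gives $g_n\ge M_{1/2}(n)$. By (A.10), $\hat L\ge L^\circ$ with probability approaching one.

Now take $S=\mathcal C^+_{1/2}(\sigma/2)$. Lemma 4(a) and Lemma 2, Item 5, give $\|A^{1/2}\Pi_S(A)\tilde y\|^2=O_p(\nu)$. If $g_0,\dots,g_{L^\circ}$ are positive, then $\Pi_S=\sum_{n\le L^\circ}c_nQ_n$ for some coefficients with $\sum_nc_n=1$. By orthogonality,

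$$\|A^{1/2}\Pi_S(A)\tilde y\|^2=\sum_{n\le L^\circ}c_n^2g_n\ge\frac{\min_{n\le L^\circ}g_n}{L^\circ+1}.$$

Thus $\min_{n\le L^\circ}g_n=O_p(\nu)$, which also holds if some $g_n$ vanishes. Hence $\mathbb P(\hat L=L^\circ)\to1$.

Finally, $M_1(L^\circ-1)\ge(\min_j\ell_j)M_{1/2}(L^\circ-1)\gtrsim_p\mu\nu N^c$. The hypothesis of Theorem 1(b) therefore holds at $L^\circ$, and both rates follow. ∎

**Proof of Theorem 4.** *Part (a).* PCR has $f=y_s$ and $w=\sum_ja_jz_j/\ell_j$. Apply Lemma 5 with $\Delta=\delta$.

*Part (b).* Put

$$q=\frac{r(1-\psi_*)}{2r+1},\qquad s=q-\tau/2,\qquad S=\mathcal C_0^+(s),\qquad L=|S|.$$

Since $\psi_*>\sigma_+$, we have $s<\min(0,\sigma/2)$. Hence $S$ contains the $r$ factors with $d_j=0$. Lemma 3(b) gives $\rho_0(L)\le s$.

The members with $d_j=0$ satisfy $\psi_j+\kappa_j(S)\ge\psi_*$. Every other member has $d_j\ge\tau/2$. If $j_0$ is a weakest one among these, then

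$$s<\kappa_{j_0}(S)\le r(\psi_{j_0}-\psi_*)_+-\tau/2,$$

so $\psi_{j_0}>\psi_*+q/r$. All these other members therefore satisfy

$$\psi_j+\kappa_j(S)>\psi_*+q/r+s=\sigma-s.$$

It follows that $\rho_1(L-1)\ge\min(\psi_*,\sigma-s)$, and hence $\Delta_L=O(\delta+N^s)$. Theorem 3(a) gives (4.3). When $\tau\ge1$, we have $s\le-\psi_*/2$, so $N^s=O(\delta)$.

*Part (c).* Here $K=r+1$, and the irrelevant factor has strength $\psi_*+q/r$. Evaluating (4.1) at the full set of factors gives

$$\rho_0(r)=s,\qquad \rho_1(r)=\min(\psi_*,\sigma-s).$$

By Lemma 3(b), $\rho_\theta(n)$ is nonincreasing in $n$. Thus $\Delta_L\ge\delta+N^s$ for $L\le r$. For $L>r$, we have $\Delta_L\gtrsim\delta+\min(\omega,N^s)$, which is of order $\delta+N^s$ because $s<\min(0,\sigma/2)$. ∎
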